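# A Nested-Ball Proof of Local Convergence for the Submonotone Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luke and Tam showed that the proximal point algorithm converges locally and R-linearly for a submonotone, metrically subregular mapping on a Euclidean space, given a local range condition and a bound linking the two regularity constants. We give a short proof that needs no lemmas and no maximality. Each iterate is the center of a ball whose radius is a fixed multiple of its distance to the zeros. These balls are nested, which yields the existence of the iterates, their limit, and the error estimate. One clause of the published theorem, the invariance of a ball around the reference zero, is false. We give a counterexample and replace that ball by an explicit invariant neighborhood. We also settle in what sense the published error constant is valid.

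**Keywords:** proximal point algorithm • submonotone • metric subregularity • linear convergence • nested balls

## 1. Introduction

The *proximal point algorithm* (Martinet [12], Rockafellar [15]) seeks a zero of a set-valued mapping by iterating its resolvent. For a maximal monotone mapping, an error bound such as *metric subregularity* makes the distance to the zeros decrease linearly (Leventhal [8], Luque [11]). A local error bound suffices there, because the iterates never move away from any zero.

Convergence without monotonicity has been studied under hypomonotonicity of the inverse (Pennanen [13]) and under weak Minty conditions (Evens et al. [6]). Luke and Tam [9, theorem 2] treated *submonotone* mappings, building on the fixed point theory of Hesse and Luke [7] and Luke et al. [10]. In their setting, a step may increase the distance to a given zero, so the iterates could leave the region where the hypotheses hold. Their proof transfers subregularity to the residual of the resolvent, localizes the zero set using a structure theorem for maximal submonotone mappings, and concludes with a lemma on linearly monotone sequences.

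The most direct earlier argument that we know is that of Alcantara [1, proposition 3.4(b)], stated for relaxed iterations in Hilbert space under an inequality imposed on the whole graph. Like Leventhal, he applies the error bound at the new point rather than the old one, which improves both the rate and the condition on the constants. He then confines the iterates by induction on partial sums, proves that they form a Cauchy sequence, and identifies the limit. This is the usual route from a one-step estimate to local convergence; see also Phan [14, proposition 2.11] and Dao and Phan [3, lemma 4.1].

Our proof, given for Theorem 1, keeps the one-step estimate of Leventhal and Alcantara and replaces the remaining stages by one inclusion between two balls. The same balls contain every point at which a hypothesis is used, so they also take care of localization. The improved rate and condition are already in [1]. Ordering balls by inclusion is a classical device: it underlies the principles of Caristi [2] and Ekeland [5] and is explicit in Edalat and Heckmann [4]. Our contribution is the short proof obtained by using it here, together with a correction to the statement in [9].

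That statement asserts that the iteration can always be continued inside one fixed ball around the reference zero. Example 1 disproves this clause. We prove it for a neighborhood lying between two such balls, and we recover the other conclusions on the original ball in Corollary 1. The published error estimate involves a parameter that the statement leaves unspecified. It holds for a suitable value of this parameter but can fail for a prescribed one (Example 2).

Section 2 fixes notation, and Section 3 recalls submonotonicity and gives the counterexample to invariance. The convergence proof is in Section 4.

## 2. Preliminaries

Throughout, $\mathbb E$ is a Euclidean space and $\mathbb B_r(x)$ is the closed ball with center $x$ and radius $r\ge0$. For $F:\mathbb E\rightrightarrows\mathbb E$ and $\lambda>0$, the *resolvent* is $J_{\lambda F}:=(\mathrm{Id}+\lambda F)^{-1}$. Thus,

$$y\in J_{\lambda F}(x)\iff x-y\in\lambda F(y).$$

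A *proximal point sequence* satisfies $x^{n+1}\in J_{\lambda F}(x^n)$ for all $n\in\mathbb N=\{0,1,\dots\}$. We seek zeros in a given set $D\subset\mathbb E$ and write

$$S:=F^{-1}(0)\cap D,\qquad d(x):=\operatorname{dist}(x,S).$$

**Definition 1 (Metric Subregularity).** We call $F$ *metrically subregular* for zero on $\mathcal N\subset\mathbb E$ relative to $D$, with constant $\bar\rho>0$, if

$$d(u)\le\bar\rho\,\operatorname{dist}(0,F(u))\qquad\forall u\in\mathcal N\cap D.\tag{1}$$

The convergence proof uses two standard facts. A nonempty closed subset of $\mathbb E$ contains a nearest point to any given point, and a decreasing sequence of nonempty compact sets has a common point.

## 3. Submonotone Mappings

The following notion is taken from Luke and Tam [9, definition 2].

**Definition 2 (Submonotonicity).** A mapping $G:\mathbb E\rightrightarrows\mathbb E$ is *submonotone* on $U$ in $W$ with violation $\tau\ge0$ if

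$$\langle u-v,\,u^+-v^+\rangle\ge-\tau\|(u+u^+)-(v+v^+)\|^2\tag{2}$$

for all $(u,u^+),(v,v^+)\in\operatorname{gph}G\cap(U\times W)$. It is *maximal* submonotone if, in addition, no further pair in $U\times W$ can be added to its graph without violating (2).

The resolvent of a maximal monotone mapping sends every ball centered at a zero into itself. This property is lost under submonotonicity, even for linear mappings that satisfy the condition $\tau(1+\bar\rho/\lambda)^2<1/2$ of [9].

**Example 1 (No Invariant Ball).** Let $\lambda=1$, let $D=\mathcal N=U=W=\mathbb R^2$, and let $F(s,t):=(t,2t)$. Then $S=\mathbb R\times\{0\}$, and (1) holds with $\bar\rho=1/2$. For $u=(s,t)$, we have $u+Fu=(s+t,3t)$ and

$$\langle u,Fu\rangle\ge(s+t)t\ge-\tfrac16\big((s+t)^2+9t^2\big)=-\tfrac16\|u+Fu\|^2.$$

By linearity, $F$ is submonotone with violation $\tau=1/6$, and $\tau(1+\bar\rho/\lambda)^2=3/8$.

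The mapping $\mathrm{Id}+F$ is surjective, and this implies maximality. Indeed, if $(v,v^+)$ can be added to the graph, choose $u$ with $u+Fu=v+v^+$. Then (2) reads $-\|u-v\|^2\ge0$, so $(v,v^+)=(u,Fu)$. Hence, all of [9, assumption 2] holds, with every neighborhood equal to $\mathbb R^2$.

However, $J_F(s,t)=(s-t/3,\,t/3)$, so

$$\|J_F(3,-1)\|^2=101/9>10=\|(3,-1)\|^2.$$

By scaling, every ball $\mathbb B_\delta(0)$ with $\delta>0$ contains a point whose only image under $J_F$ lies outside that ball.

## 4. The Proximal Point Algorithm

We work with the following part of [9, assumption 2]. Maximality is dropped, and the local conditions are needed at only one zero.

**Assumption 1 (Regularity).** *Let $F:\mathbb E\rightrightarrows\mathbb E$, $D\subset\mathbb E$, $\lambda>0$, and $\bar x\in\mathbb E$ satisfy the following.*

a. (*Existence*) *The set $S$ is closed and contains $\bar x$.*

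b. (*Self-mapping*) *$J_{\lambda F}(x)\subset D$ for every $x\in D$.*

c. (*Stability*) *Inequality (1) holds for some $\bar\rho>0$ and some neighborhood $\mathcal N$ of $\bar x$.*

d. (*Submonotonicity and range*) *For some neighborhoods $U,U'$ of $\bar x$ and $W$ of zero, $\lambda F$ is submonotone on $U$ in $W$ with violation $\tau$, and every $x\in U'$ admits a point $y$ with*

$$y\in U,\qquad x-y\in\lambda F(y)\cap W.\tag{3}$$

Set

$$\mu:=\frac{\bar\rho}{\lambda},\qquad L:=\sqrt{1+2\tau},\qquad q:=\frac{L\mu}{\sqrt{1+\mu^2}}.$$

Then $q<1$ exactly when $2\tau\mu^2<1$. In that case, define

$$C:=\frac{L}{1-q},\qquad K(x):=\mathbb B_{Cd(x)}(x),$$

and note that $C>L\ge1$. Fix $r>0$ so small that $B:=\mathbb B_r(\bar x)\subset\mathcal N\cap U\cap U'$ and $\mathbb B_{2r}(0)\subset W$. Put

$$V:=\{x\in D\mid K(x)\subset B\}=\{x\in D\mid\|x-\bar x\|+Cd(x)\le r\}.$$

Because $d(x)\le\|x-\bar x\|$, this is a neighborhood of $\bar x$ relative to $D$:

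$$\mathbb B_{\delta_0}(\bar x)\cap D\subset V\subset B,\qquad\text{where }\delta_0:=\frac r{1+C}.\tag{4}$$

**Theorem 1 (Local Convergence).** *Suppose that Assumption 1 holds and $2\tau\mu^2<1$. Then*

$$\emptyset\ne J_{\lambda F}(x)\cap B\subset V\qquad\forall x\in V.\tag{5}$$

*Every sequence with $x^0\in V$ and $x^{n+1}\in J_{\lambda F}(x^n)\cap B$ converges to a point $\hat x\in S\cap V$, and*

$$\|x^n-\hat x\|\le Cd(x^n)\le Cq^nd(x^0)\qquad\forall n\in\mathbb N.\tag{6}$$

**Proof.** Let $x\in V$. Some $y$ satisfies (3) because $x\in U'$, and every $y\in J_{\lambda F}(x)\cap B$ satisfies (3) by the choice of $r$. Take any $y$ satisfying (3), so that $y\in J_{\lambda F}(x)\subset D$. For $p\in S\cap B$, apply (2) to the pairs $(y,x-y)$ and $(p,0)$ to obtain

$$\|y-p\|^2+\|x-y\|^2=\|x-p\|^2-2\langle y-p,x-y\rangle\le L^2\|x-p\|^2.\tag{7}$$

A point of $S$ nearest to $x$ lies in $K(x)\subset B$. Taking it as $p$ gives

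$$d(y)^2+\|x-y\|^2\le L^2d(x)^2.\tag{8}$$

In particular, $\|x-y\|\le Ld(x)$, so $y\in K(x)\subset\mathcal N$. Hence, (1) gives $d(y)\le\mu\|x-y\|$, and inserting this in (8) yields $d(y)\le qd(x)$. Therefore,

$$\|x-y\|+Cd(y)\le(L+Cq)\,d(x)=Cd(x),\qquad\text{and so}\qquad K(y)\subset K(x).\tag{9}$$

Thus $y\in V\subset B$, which proves (5).

Along a sequence as in the statement, the sets $S\cap K(x^n)$ are nonempty and compact, and they decrease by (9). A common point $\hat x$ lies in $S\cap B\subset V$ and satisfies (6). □

**Remark 1 (Comparison of Proofs).** The argument above is complete as it stands. It avoids the transfer of subregularity [9, lemma 1], the structure theorem [9, theorem 1], and the sequence lemma [9, lemma 2]. It also avoids the shrinking of the range condition and the comparison of projectors in the proof of [9, theorem 2]. Alcantara's argument, even when specialized to unrelaxed steps, follows the one-step estimate with a summation to confine the iterates, a second summation for the Cauchy property, and a passage to the limit. Here, (9) and the choice of a common point replace all three.

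We now deduce the conclusions in their published form. Suppose that $\tau(1+\mu)^2<1/2$, and set

$$\kappa=\kappa(\rho):=\sqrt{1+2\tau-\Big(\frac{\lambda}{\lambda+\rho}\Big)^2}.$$

The assertion of [9, theorem 2] is that some $\delta>0$ has the following three properties.[^1]

- **(P1)** $J_{\lambda F}(x)\cap\mathbb B_\delta(\bar x)\ne\emptyset$ for all $x\in\mathbb B_\delta(\bar x)\cap D$.
- **(P2)** Every sequence with $x^0\in\mathbb B_\delta(\bar x)\cap D$ and $x^{n+1}\in J_{\lambda F}(x^n)\cap\mathbb B_\delta(\bar x)$ converges R-linearly to some $\hat x\in S\cap\mathbb B_\delta(\bar x)$.
- **(P3)** For every such sequence and all $n$,
$$\|x^n-\hat x\|\le4\delta\,\frac{L\kappa^n}{1-\kappa}\operatorname{dist}\big(x^0,S\cap\mathbb B_\delta(\bar x)\big).$$

The number $\rho$ is specified only in the proof in [9], where it satisfies $\rho>\bar\rho$ and $\tau(1+\rho/\lambda)^2<1/2$. We call such values *admissible*.

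Example 1 shows that (P1) can fail for every $\delta$. The argument in [9] in fact places the next iterate only in $\mathbb B_{2L\delta}(\bar x)$. The intended invariance is supplied by (5), and the remaining claims are as follows.

**Corollary 1 (The Published Conclusions).** *Suppose that Assumption 1 holds and $\tau(1+\mu)^2<1/2$. Let $0<\delta\le\delta_0$.*

a. *For every $x\in\mathbb B_\delta(\bar x)\cap D$, the set $J_{\lambda F}(x)\cap V\cap\mathbb B_{L\delta}(\bar x)$ is nonempty.*

b. *Property (P2) holds.*

c. *For every admissible $\rho$, we have $q<\kappa<1$, and (P3) holds with the factor $4\delta$ replaced by one. For some admissible $\rho$, independent of the sequence, (P3) holds as printed.*

**Proof.** The hypothesis implies $2\tau\mu^2<1$, so Theorem 1 applies. Part (a) follows from (4), (5), and (7) with $p=\bar x$. Part (b) follows from (4), (6), and closedness of $\mathbb B_\delta(\bar x)$. For admissible $\rho$,

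$$q^2=L^2-\frac{L^2}{1+\mu^2}<L^2-\frac1{(1+\mu)^2}<\kappa^2<1.$$

Because $d(x^0)\le\operatorname{dist}(x^0,S\cap\mathbb B_\delta(\bar x))$, the first claim in (c) follows from (6). Finally, $\kappa\to1$ as $\rho$ increases to the supremum of the admissible values. We may therefore choose $\rho$ with $1-\kappa\le4\delta(1-q)$, and then (6) implies (P3). □

The freedom to choose $\rho$ in the last claim cannot be removed.

**Example 2 (The Factor $4\delta$).** Let $\lambda=\bar\rho=1$ and $\tau=0$. Prescribe any $\rho>1$, and take $0<\varepsilon<(1-\kappa)^2/16$. On $D=\mathbb R$, the maximal monotone function

$$F(x):=\max\{-\varepsilon,\min\{x,\varepsilon\}\}$$

satisfies [9, assumption 2] with $S=\{0\}$, $\mathcal N=[-\varepsilon,\varepsilon]$, and $U=U'=W=\mathbb R$.

Given $\delta>0$, start at $x^0=\delta$. The iterates stay in $[0,\delta]$ and decrease by at most $\varepsilon$ per step. For $n:=\lfloor\delta/(2\varepsilon)\rfloor$, we thus have $x^n\ge\delta/2$. Using $\delta<2\varepsilon(n+1)$ and $(n+1)\kappa^n\le1/(1-\kappa)$, we bound the right-hand side of (P3) by

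$$\frac{4\delta^2\kappa^n}{1-\kappa}\le\frac{8\varepsilon\delta}{(1-\kappa)^2}<\frac\delta2.$$

Hence, for this $\rho$, (P3) fails for every $\delta>0$.

**Remark 2 (Sharpness).** Let $\lambda=1$ and $F(x):=-ax$ on $D=\mathbb R$, where $a\ge2$. Assumption 1 holds with $\tau=a/(a-1)^2$ and $\mu=1/a$. Then $q=1/(a-1)$ and $J_F(x)=-qx$. For $a>2$, the rate in (6) is attained. For $a=2$, we have $2\tau\mu^2=1$, and the iterates oscillate unless $x^0=0$. Thus, equality cannot be allowed in the condition of Theorem 1.

## 5. Concluding Remarks

The failure of (P1) requires both a positive violation and a nonisolated zero. If $\tau=0$, then Corollary 1(a) gives (P1). If $\bar x$ is isolated in $S$ and $r$ is small, then $d(x)=\|x-\bar x\|$ on $B$. In that case, $V=\mathbb B_{\delta_0}(\bar x)\cap D$, and (P1) follows from (5).

The proof of Theorem 1 uses (2) only when one of the pairs is $(p,0)$ with $p\in S$. It also works in a real Hilbert space, with two changes. To obtain (8), take the infimum in (7) over $p\in S\cap K(x)$; this set is nonempty and has distance $d(x)$ from $x$ because $C>1$ and $S$ is closed. To obtain $\hat x$, use Cantor's intersection theorem for nested nonempty closed sets whose diameters tend to zero.

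## Endnote

[^1]: The statement in [9] does not locate $x^0$ explicitly, and we read it as $x^0\in\mathbb B_\delta(\bar x)\cap D$. If $\delta\le q\delta_0/3$, then Corollary 1(b) and (c) hold for every $x^0\in D$. Only $x^0\notin V$ needs attention. In that case, $t:=\operatorname{dist}(x^0,S\cap\mathbb B_\delta(\bar x))\ge\delta_0-\delta\ge2\delta/q$. Because $x^1\in V$ and $d(x^1)\le\delta\le qt$, Theorem 1 gives $\|x^n-\hat x\|\le Cq^nt$ for $n\ge1$. For $n=0$, we have $\|x^0-\hat x\|\le t+2\delta\le(1+q)t\le Ct$.
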